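# Hardness of Finding an Exact Lagrangean Multiplier for the Rooted Goemans–Williamson and Jain–Vazirani Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lagrangean relaxation algorithms for the $k$-MST problem run a prize-collecting algorithm with a common penalty $\lambda$, and can stop at once if the resulting tree has exactly $k$ vertices. We ask whether such a $\lambda$ can be found whenever one exists. For the original rooted algorithm of Goemans and Williamson, in which the root component does not grow, we show that deciding its existence is NP-complete, even on $n$-vertex graphs with integer costs at most $4n$. For every fixed $\eta>0$, it is NP-hard even to distinguish this case from the one in which every $\lambda$ misses $k$ by a factor of $n^{1/2-\eta}$. The exponent $1/2$ is best possible. With costs of $O(n)$ bits, the size of the tree can rise and fall $2^{\Omega(n)}$ times as $\lambda$ increases. We also prove the same hardness gap for the Jain–Vazirani facility location algorithm, on metrics with polynomially bounded integer distances.

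## 1 Introduction

Let $G=(V,E)$ be a connected undirected graph on $n$ vertices with non-negative edge costs $c_e$ and a root $r$. The $k$-MST problem asks for a cheapest tree that contains $r$ and has at least $k$ vertices. Its Lagrangean relaxation drops the size constraint and charges a penalty $\lambda$ for each omitted vertex. This is a prize-collecting Steiner tree problem, to which the primal-dual algorithm of Goemans and Williamson [12] applies. Chudak, Roughgarden, and Williamson [6] explain Garg's $k$-MST algorithms [8] in these terms, following the approach of Jain and Vazirani [13] to the $k$-median problem. Borrowing a word from [6], we call $\lambda$ *lucky* if the prize-collecting algorithm can return a tree with exactly $k$ vertices. Such a tree is a 2-approximate $k$-MST.

Much of the work on the problem concerns what to do without a lucky multiplier. After Blum, Ravi, and Vempala [4] obtained the first constant ratio, Garg [8] achieved ratios 5 and 3 by combining two trees whose sizes lie on either side of $k$. Arora and Karakostas [3] improved the ratio to $2+\epsilon$, and Garg [9] to 2; see also Breen et al. [5]. Recently Gholami et al. [11] obtained 1.94281. For the $k$-median problem, Archer, Rajagopalan, and Shmoys [2] modified the Jain–Vazirani algorithm so that it skips no value of $k$, but their version does not run in polynomial time.

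It is well known that a lucky multiplier need not exist, and that the size of the tree need not be monotone in $\lambda$. Binary search may therefore converge to a jump across $k$ while a lucky multiplier lies elsewhere. This paper asks whether a better search could find it. We know of no earlier hardness result for this question.

We show that no polynomial-time search can do so unless P = NP. Even when a lucky multiplier exists and the costs are small integers, it is NP-hard to find a multiplier whose tree has size within a factor $n^{1/2-\eta}$ of $k$. Trying only $\lambda=0$ and one very large $\lambda$ already achieves a factor $\sqrt n$, provided that no edge at the root has cost zero. The same hardness gap holds for the Jain–Vazirani algorithm, and hence for the subroutines of all three problems treated in [6]. Our results on trees concern the algorithm of [12] that is used in [6]. They do not cover variants in which the root component grows or there is no root [9, 11, 14].

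The reductions make the sweep over $\lambda$ enumerate the truth assignments of a formula. The idea of hiding an enumeration in the trajectory of a classical algorithm appears in the work of Disser and Skutella [7] on the simplex method. Exponentially long solution paths are known for other parametric problems, such as support vector machines [10]. We create oscillations by repeated folding, a device familiar from neural networks [15]. Ahmadian et al. [1] observed that the Jain–Vazirani dual can be very sensitive to the multiplier.

The rest of the paper is organized as follows. Section 2 recalls the prize-collecting algorithm, shows how to compute with its dual variables, and gives the exponential example. Section 3 proves the hardness result. Section 4 treats metric costs, the cost of the tree, and facility location. Section 5 closes with some questions.

## 2 Computing with the Prize-Collecting Algorithm

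The algorithm of [12], with all penalties equal to $\lambda\ge0$, maintains a forest $F$, initially empty, and variables $y_S$, initially zero. The *load* of an edge is the sum of $y_S$ over the sets $S$ containing exactly one of its ends. The edge is *tight* if its load equals its cost, and *slack* otherwise. The *budget* of a component $C$ of $F$ is
$$\lambda|C|-\sum_{S\subseteq C}y_S .$$

The component containing $r$ is always inactive, and all other components start active. As time passes, $y_C$ increases at unit rate for every active component $C$. There are two kinds of event.

(i) An edge between two components, at least one of them active, is tight. It is added to $F$, and the merged component is active unless it contains $r$.

(ii) An active component $C$ has budget zero. It becomes inactive, and its unlabeled vertices receive the label $C$.

Simultaneous events may be processed in any order, and our lower bounds hold for every order. When no active component remains, the algorithm returns the smallest subtree of $F$ containing $r$ with the following two properties.

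(P1) It contains every unlabeled vertex.

(P2) If it contains a vertex labeled $C$, then it contains every vertex whose label is a superset of $C$.

The *radius* of a vertex $v$ is $\rho_v=\sum_{S\ni v}y_S$. No radius exceeds the current time, and an edge $uv$ between different components has load $\rho_u+\rho_v$. A vertex is *frozen* once it belongs to the root component. Its radius does not change after that.

We build graphs out of *nodes*. A node of weight $w$ consists of $w$ vertices connected by edges of cost zero. All other edges have positive cost. For $\lambda>0$, the vertices of a node merge at time zero, so the output contains all of them or none. At time $t$ their component has budget at least $w\lambda-t$. The node therefore stays active until it is frozen or time $w\lambda$ is reached.

A *gate* $g$ is a node with a *nominal time* $T_g$, a *cap* $\kappa_g\in\{0,1,2\}$, and an edge to the root of cost $T_g+\kappa_g$. The cap is 2 unless we say otherwise. In this section we assume that the weight $w$ of each gate satisfies $w\lambda>T_g+2$. The gate is then active until it is frozen, which happens at some time $T_g+s_g$ with $s_g\le\kappa_g$. This time is also its final radius. We call $s_g$ the *signal* of $g$.

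A gate $u$ may feed a gate $g$ if $T_g\ge T_u+10$. It can do so in two ways.

The first is a *wire* with bias $\beta\in[0,1]$, which is an edge $ug$ of cost $T_u+T_g+\beta$. The bias is zero unless stated. If $g$ is not yet frozen at time $T_g+\beta-s_u$, this edge is tight and freezes it. Thus, whatever else is attached to the two gates,
$$s_g\le\beta-s_u. \tag{1}$$

The second is a relay. Let $H$ be a graph with a distinguished node $p$, its *port*. For a given $\lambda$, we call $H$ a *relay* with *reach* $A$ and *delay* $\delta\in[0,1]$ if the growth process, run on $H$ alone, turns $H$ into one inactive component by time $A$ and leaves $\rho_p=A-\delta$. To feed $g$ through $H$, we add an edge $gp$ of cost $T_g+A-3$, and for each input $u$ an *input edge* $up$ of cost $T_u+A+3$. No other edges leave $H$. The root may serve as an input, with $T_r=s_r=0$. The nominal times of gates always exceed all reaches by at least 10, and each gate is fed through at most one relay.

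**Lemma 2.1** Suppose that every edge leaving a gate $g$ is its root edge, a wire, an edge to the port of a relay, or an edge that stays slack until $g$ is frozen. Then $s_g$ is the minimum of the following terms:

- the cap $\kappa_g$;
- $\beta-s_u$, for each wire from a gate $u$ into $g$;
- $2\delta-s_u$, for each input $u$ of the relay feeding $g$.

The component of $g$ joins the root component through an edge whose term attains the minimum.

*Proof.* A wire leaving a gate $u$ costs at least $2T_u+10$. It is therefore slack before time $T_u+5$, by which time $u$ is frozen. So outgoing wires do not affect $g$, and an incoming wire would freeze it at time $T_g+\beta-s_u$.

Now consider a relay feeding a gate $g'$. It evolves on its own until an edge leaving it becomes tight. Until then $\rho_p\le A$, so each input edge has load at most $T_u+2+A$ and is slack. The edge $g'p$ costs more than $2A$. It thus becomes tight at time $T_{g'}-3+\delta$, unless $g'$ is frozen earlier. All inputs are frozen by then. In particular, a relay of which $g$ is an input does not affect $g$.

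Finally, let $g'=g$. From time $T_g-3+\delta$ until $g$ is frozen, the port grows together with $g$, and its radius at time $t$ is
$$t-T_g+A+3-2\delta .$$
The input edge $up$ would therefore become tight at time $T_g+2\delta-s_u$. This is later than $T_g-3+\delta$, since $s_u\le2$. The earliest of the listed times is the one at which $g$ is frozen. ■

Gates can thus negate signals and take minima. This is enough to fold an interval of multipliers onto itself many times.

**Theorem 2.2** For every $m\ge1$ there is a graph with $n=4m+7$ vertices and costs of $O(m)$ bits, and an increasing sequence of $2^{m-1}+1$ multipliers, along which the size of the output alternates between $n-1$ and $n$.

*Proof.* Let $L=20m+24$ and $\lambda=L-\epsilon$, where $0<\epsilon<1$. A single vertex is then a relay with reach $L$ and delay $\epsilon$. We use two such relays, $p$ and $v$, and the gates
$$X_0,\ \bar X_0,\ X_1,\ \bar X_1,\ \dots,\ \bar X_{m-1},\ X_m,\ q .$$
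Each gate has weight 2, and the $j$th has nominal time $L+10j$. Hence $2\lambda>T_g+2$ for every gate $g$.

The root feeds $X_0$ through $p$. Each $\bar X_i$ has a wire from $X_i$. For $i\ge1$, the gate $X_i$ has wires of bias $2^{1-i}$ from $X_{i-1}$ and $\bar X_{i-1}$. By Lemma 2.1, the signals $z_i$ of the gates $X_i$ satisfy
$$z_0=2\epsilon,\qquad z_i=2^{1-i}-|z_{i-1}| .$$
As $\epsilon$ varies, $z_1$ sweeps once across $(-1,1)$. For $i\ge2$, each sweep of $z_{i-1}$ between $\pm2^{2-i}$ produces two sweeps of $z_i$ between $\pm2^{1-i}$. So $z_m$ changes sign $2^{m-1}$ times.

The gate $q$ has a wire from $\bar X_0$, and is fed by $X_m$ through $v$. The corresponding terms in Lemma 2.1 are $2\epsilon$ and $2\epsilon-z_m$. Only $p$ and $v$ are ever labeled, and $p$ always lies on the path in $F$ from $X_0$ to $r$. If $z_m>0$, then $v$ lies on the path from $q$ to $r$, and all $n$ vertices are spanned. If $z_m<0$, then $v$ is a leaf of $F$ with label $\{v\}$, and it alone is omitted. ■

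## 3 Finding a Lucky Multiplier is NP-hard

We now prove our main result.

**Theorem 3.1** Deciding whether a lucky multiplier exists for the algorithm of Section 2 is NP-complete. Moreover, for every fixed $0<\eta<1/2$, it is NP-hard to distinguish the following cases on $n$-vertex graphs with integer costs in $[0,4n]$:

(a) for some $\lambda$, every execution spans exactly $k$ vertices;

(b) for every $\lambda\ge0$, every execution spans at most $k/n^{1/2-\eta}$ or at least $k\,n^{1/2-\eta}$ vertices.

The construction of Theorem 2.2 falls short in two ways. It uses exponentially precise biases, and it controls the output only on a short interval of multipliers. We replace the biases by delays that the algorithm generates itself. We then test the formula in a way that remains sound even where these delays cease to work.

Throughout this section, $\lambda=4-\epsilon$.

The *amplifier* $H_0$ is a single vertex $p_0$. Put $A_0=4$ and $a_0=1$, and for $j\ge1$ put
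$$A_j=4j+7,\qquad a_j=3a_{j-1}+4(j+1).$$
We obtain $H_j$ from $H_{j-1}$ by adding four nodes of weight $j+1$, each joined to $p_{j-1}$ by an edge of cost $A_{j-1}+4j+3$. One of the four is the new port $p_j$.

**Lemma 3.2** If $0\le a_j\epsilon\le1$, then $H_j$ is a relay with reach $A_j$ and delay $a_j\epsilon$. If also $\epsilon>0$, and $H_j$ feeds a gate, then an output containing $p_j$ contains all of $H_j$.

*Proof.* We show by induction that $H_j$ becomes one component whose budget runs out at time $A_j-a_j\epsilon$, and that $p_j$ is active until then. This is clear for $j=0$.

The four new edges of $H_j$ cost at least $2A_{j-1}$, so they are slack before time $A_{j-1}$. By induction, they become tight at time $t=4j+3+a_{j-1}\epsilon$. The new nodes are still active at that time, since each has budget
$$(j+1)(4-\epsilon)-t=1-(j+1+a_{j-1})\epsilon\ge 1-a_j\epsilon/3>0 .$$
The merged component has four times this budget, and exhausts it at time
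$$t+4-4(j+1+a_{j-1})\epsilon=A_j-a_j\epsilon .$$
When $\epsilon=0$, a deactivation may coincide with a merge. Their order does not affect radii or budgets.

When $\epsilon>0$, the four nodes added at level $i$ receive the label $H_i$. By (P2), an output containing $p_i$ contains all four. The other three are adjacent only to $p_{i-1}$, so the output contains $p_{i-1}$ too. The second claim follows by descending through the levels. ■

Let $\varphi$ be a CNF formula with $m$ variables, and let $N$ and $B$ be positive integers to be chosen later. Let $J$ be the least integer with $a_J>2N$, so that $J=O(\log 2N)$. Put $b_i=a_{J+m-i}$ for $1\le i\le m$. Then $b_{i-1}\ge3b_i$ for $i\ge2$, and $b_m>2N$. Besides the root, the graph has four parts.

1. *The counter* consists of gates $X_0,\bar X_0,\dots,X_m,\bar X_m$. The gate $X_0$ has cap 1 and no inputs. Each $\bar X_i$ has a wire from $X_i$. For $i\ge1$, the gates $X_{i-1}$ and $\bar X_{i-1}$ feed $X_i$ through a private copy of $H_{J+m-i}$. The gates $X_i$ and $\bar X_i$ represent the literals of the $i$th variable.

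2. *The test* has a gate for each clause, with wires from the literals of that clause. It also has a gate $o$, with wires from all the clause gates.

3. *The chain* consists of single vertices $v_1,\dots,v_N$, consecutive ones joined by edges of cost 8. It is attached to a further gate $q$, of cap 0, by an edge $qv_1$ of cost $T_q+1$. It is attached to $o$ by an edge $v_No$ of cost $T_o+7$.

4. *The ballast* is a node of weight $B$, joined only to the root, by an edge of cost $4B$.

Number the gates in the order of their introduction, and give the $j$th the nominal time $A_{J+m}+10j$. Give every gate the weight $T_q+3$, so that the assumption of Section 2 holds whenever $\lambda\ge1$.

Let $M$ be the number of vertices outside $\{v_1,\dots,v_N\}$ and the ballast. It is polynomial in $|\varphi|$ and $\log N$. We set $k=M+N$.

The chain turns a small difference in the signal of $o$ into a large difference in the size of the tree.

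**Lemma 3.3** Let $0\le\epsilon\le3$. The edge $v_No$ is slack until $o$ is frozen. If $s_o>2N\epsilon$, then the output contains every $v_i$. If $s_o<2N\epsilon$, it contains none. It also contains none if $3<\epsilon\le4$.

*Proof.* The root edges ensure that $\rho_q\le T_q$ and $\rho_o\le T_o+2$ at all times, for every $\lambda$. At time $4-\epsilon$, all the $v_i$ become inactive with radius $4-\epsilon$, and their labels are subsets of the chain. The edge $v_No$ is slack as long as $\rho_{v_N}\le4$. If $\epsilon>3$, then $qv_1$ stays slack as well, so the chain is never connected to anything else.

Let $\epsilon\le3$. The gate $q$ reaches $v_1$ at time $T_q-3+\epsilon$, after $o$ is frozen. As long as $q$ is not frozen, its component reaches each further $v_i$ after another $2\epsilon$ units of time. To make $v_No$ tight, the radius of $v_N$ must then grow from $4-\epsilon$ to $7-s_o$. This would happen at time
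$$T_q-3+(2N-1)\epsilon+(3+\epsilon-s_o)=T_q+2N\epsilon-s_o .$$
The root edge of $q$ would become tight at time $T_q$.

If $s_o>2N\epsilon$, the path in $F$ from the unlabeled gate $q$ to the root therefore runs through the whole chain. If $s_o<2N\epsilon$, the edge $v_No$ never enters $F$. No vertex outside the chain then needs a $v_i$ to reach the root. Nor does its label force a $v_i$ into the output, since that label is not a subset of the chain. So no $v_i$ is spanned. ■

Write $z_i$ for the signal of $X_i$. When $0\le b_1\epsilon\le1$, all the amplifiers are relays, and Lemma 2.1 gives
$$z_0=1,\qquad z_i=2b_i\epsilon-|z_{i-1}|,\qquad s_{\bar X_i}=-z_i, \tag{2}$$
provided that these values lie strictly between $-2$ and $2$.

**Lemma 3.4** If $\varphi$ is satisfiable, then for some $\lambda$ every execution spans exactly the $k$ vertices outside the ballast.

*Proof.* Encode a satisfying assignment by signs $\sigma_1,\dots,\sigma_m$, with $+1$ for true, and put $\sigma_0=1$. Define
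$$\zeta_m=\sigma_mb_m,\qquad \zeta_{i-1}=\sigma_{i-1}(2b_i-\zeta_i)\quad(i=m,\dots,1).$$
If $|\zeta_i|\le b_i$, then $b_i\le2b_i-\zeta_i\le3b_i$. By downward induction, $\zeta_i$ has sign $\sigma_i$ and satisfies $b_m\le|\zeta_i|\le b_i$ for all $i\ge1$. Also $\zeta_0\ge b_1$.

Take $\epsilon=1/\zeta_0$. Then $0<b_1\epsilon\le1$, and the numbers $\zeta_i\epsilon$ lie in $[-1,1]$ and solve (2). They are therefore the signals $z_i$. Every true literal has signal at least $b_m\epsilon$. By Lemma 2.1, every clause gate has signal at most $-b_m\epsilon$, and so
$$s_o\ge b_m\epsilon>2N\epsilon .$$

By Lemma 3.3 the chain is spanned. The gates are spanned because they are unlabeled. For $i\ge1$ the signal of $X_i$ is below its cap, so $X_i$ reaches the root through the port of its amplifier. By Lemma 3.2, all the amplifiers are spanned. The ballast becomes inactive at radius $B\lambda<4B$ and is not spanned. ■

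**Lemma 3.5** If $\varphi$ is unsatisfiable, then for every $\lambda\ge0$, every execution either spans the whole ballast or spans at most $M$ vertices.

*Proof.* If $\lambda=0$, only the root is spanned. If $\lambda>4$, the ballast reaches the root unlabeled and is spanned. Otherwise the ballast is spanned entirely or not at all, and it suffices to show that no $v_i$ is spanned. Lemma 3.3 gives this directly when $\epsilon>3$.

Suppose that $0<\epsilon\le3$. The amplifiers need not be relays now. However, (1) still holds for every wire, and Lemma 2.1 still applies to the clause gates, which have only wires and root edges. Assume that $s_o>0$. By (1), every clause gate has negative signal. By Lemma 2.1, every clause then contains a literal with positive signal. By (1) again, $s_{X_i}+s_{\bar X_i}\le0$, so no two complementary literals both have positive signal. These literals therefore extend to a satisfying assignment, a contradiction. Hence $s_o\le0<2N\epsilon$, and Lemma 3.3 applies.

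Finally, suppose that $\epsilon=0$. By (2), $z_i=-1$ for all $i\ge1$. Some clause is violated by the all-false assignment, and its gate has signal 1. By (1), $s_o\le-1<2N\epsilon$, and Lemma 3.3 applies once more. ■

*Proof of Theorem 3.1.* Let $N$ be a sufficiently large fixed power of $|\varphi|$, so that $M\le N^\eta$ and $N^\eta\ge4$. Let $B=N^2$. Then $n=M+N+N^2\le2N^2$. All costs are integers, and for large $N$ none exceeds $4B\le4n$. We have
$$\frac kM\ge N^{1-\eta},\qquad \frac Bk\ge\frac N2,\qquad n^{1/2-\eta}\le2N^{1-2\eta}\le\frac{N^{1-\eta}}2 .$$
Lemmas 3.4 and 3.5 thus map satisfiable formulas to case (a) and unsatisfiable ones to case (b).

For membership in NP, guess the sequence of events, which has length $O(n)$. It determines the forest, the labels, and the output. Take $\lambda$ and the lengths of the intervals between events as non-negative variables. The sequence is a valid execution exactly when no load exceeds its cost, no budget is negative, and each event has its tight edge or zero budget. These conditions form a linear program of polynomial size. ■

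The exponent $1/2$ cannot be increased. If no edge at the root has cost zero, as in our instances, then $\lambda=0$ yields one vertex and a large $\lambda$ yields $n$ vertices. One of these sizes is within a factor $\sqrt n$ of $k$.

The last paragraph of the proof also shows that each of the $n^{O(n)}$ event sequences is valid on an interval of multipliers. The exponent in Theorem 2.2 is therefore optimal up to a factor $O(\log n)$.

## 4 Extensions

Theorem 3.1 applies to the $k$-Steiner tree subroutine of [6], since every vertex may be declared a terminal.

It also holds for costs that satisfy the triangle inequality. Pass to the metric completion of our graph, and let $\lambda>0$. Every node acquires a positive dual value of its own. The load of a new edge is at most the total load of the shortest path it represents, and is strictly smaller if that path passes through a third node other than the root. A tight edge between different nodes therefore either duplicates an old edge or represents two tight root edges. In the latter case it freezes its ends at a time when their root edges could have done so. Signals are unchanged, no new tight edge bypasses an amplifier or the chain, and Lemmas 3.4 and 3.5 still hold.

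One might instead look for the multiplier that gives the cheapest tree with *at least* $k$ vertices. This is NP-hard to approximate within $n^{1-\eta}$ for every fixed $\eta>0$. Take $N=1$, and let $B$ be a large fixed power of $|\varphi|$. The tree of Lemma 3.4 has cost bounded by a polynomial in $|\varphi|$ that does not depend on $B$. If $\varphi$ is unsatisfiable, Lemma 3.5 shows that every feasible output costs at least $4B$.

We turn to the algorithm of Jain and Vazirani [13], with a common facility cost $\lambda$. Write $x^+=\max(x,0)$. Each client $j$ raises a variable $\alpha_j$ from zero at unit rate, and pays $(\alpha_j-c_{ij})^+$ to each facility $i$. A facility is *paid* when its payments total $\lambda$. A client stops as soon as $\alpha_j\ge c_{ij}$ for some paid facility $i$, so no facility ever receives more than $\lambda$. Two paid facilities *conflict* if some client pays a positive amount to both. The algorithm opens a maximal conflict-free set of paid facilities.

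**Theorem 4.1** Fix $0<\eta<1/2$. On $n$-point metric instances with polynomially bounded integer distances, it is NP-hard to distinguish the following cases, each of which is required to hold for every choice of maximal set:

(a) for some $\lambda$, the Jain–Vazirani algorithm opens exactly $k$ facilities;

(b) for every $\lambda\ge0$, it opens at most $k/n^{1/2-\eta}$ or at least $k\,n^{1/2-\eta}$ facilities.

*Proof.* Let $N$ be a large fixed power of $|\varphi|$, and write $\lambda=N+1+2\epsilon$.

We first encode $\varphi$ as a function of $\epsilon\in[0,4]$. Let $\tau(x)=2x-4(x-2)^+$, which maps $[0,4]$ onto itself. Let $J$ be least with $2^J>8N$, and consider the iterates $x_i=\tau^{J+2i}(\epsilon)$ for $0\le i\le m$. Give the positive and negative literals of the $i$th variable the values $(x_i-2)^+$ and $(2-x_i)^+$. Put
$$P=\sum_{\text{clauses }C}\Big(1-\sum_{\ell\in C}\text{value}(\ell)\Big)^+,\qquad Q=1-(1-P)^+ .$$

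If $\varphi$ is unsatisfiable, then some clause has only literals of value zero, so $Q=1$ throughout $[0,4]$. Suppose that $\varphi$ is satisfiable. The map $\tau^J$ sends $[0,2^{2-J}]$ onto $[0,4]$, and $\tau^2$ sends each of $[0,1]$ and $[3,4]$ onto $[0,4]$. We can thus place $x_0$ in $[3,4]$, and each other $x_i$ in $[3,4]$ or $[0,1]$ according to a satisfying assignment. This gives $Q=0$ for some $\epsilon$ with $0<\epsilon<1/(2N)$.

The number $2Q$ can be computed as the last value $s_h$ of a program
$$s_1=\epsilon,\qquad s_v=\beta_v-\sum_{u\in I_v}(s_u-\theta_{uv})^+\quad(2\le v\le h), \tag{3}$$
where $I_v\subseteq\{1,\dots,v-1\}$, the constants are integers, and $h=O(|\varphi|+\log N)$. Indeed, all intermediate values are $O(|\varphi|)$, so a sufficiently negative $\theta_{uv}$ makes a term linear. Signs can then be changed by an extra line, and small coefficients obtained by repeating lines. The constants and the sums in (3) are $O(|\varphi|^2)$, and so are less than $N-1$ in absolute value.

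We now build the instance. Put $\Lambda=10N(h+3)$ and $T_v=\Lambda+10N(v+1)$, and let $T=T_{h+1}$.

- Facility 0 has two clients at distance $T_0-(N+1)/2$. Both are at distance $T_0-1$ from facilities $2,\dots,h$. The first is also at that distance from facility 1.
- Facility 1 has one client, at distance $T_1-N$. Each facility $v$ with $2\le v\le h$ has one client, at distance $T_v+\beta_v-(N-1)$. For $u\in I_v$, the client of $u$ is at distance $T_u+\theta_{uv}$ from $v$.
- There are two *stars*. Each has a center facility and some leaf facilities, and each leaf has its own client at distance $T-(N+1)$. The first star has $N$ leaves, whose clients are at distance $T-1$ from its center. The client of facility $h$ is at distance $T_h$ from this center. The second star has $B=N(N+1)$ leaves, whose clients are at distance $T-1/N$ from its center.

These distances lie in $[\Lambda,2\Lambda]$. All other client–facility distances are $3\Lambda$, and any two clients or two facilities are at distance $2\Lambda$. This is a metric, and multiplying by $2N$ makes it integral.

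Let $0\le\epsilon\le4$. Facility 0 is paid at time $T_0+\epsilon$. Each of its clients then pays $1+\epsilon$ to the facilities at distance $T_0-1$, so facility 1 is paid at time $T_1+\epsilon$. By induction, a facility $v\ge2$ receives $2+2\epsilon$ plus the sum in (3) before its own client begins to pay. This is less than $\lambda$, and its own client supplies the rest at time $T_v+s_v$. Consequently the first center receives $2Q$ from the client of $h$. Facilities $0,\dots,h$ conflict pairwise, through the first client of facility 0.

Suppose now that some facility is paid by time $3\Lambda$, as happens whenever $\epsilon\le4$. Then no payment is made over a distance of $3\Lambda$. By symmetry, the clients of one star all stop together, and its leaves are paid exactly when these clients reach time $T+2\epsilon$. Consider the amount by which the payments to a center would exceed $\lambda$ at that time. If it is positive, the leaves are never paid. If it is negative and $\epsilon\le4$, the leaves are paid and the center is not.

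For the first star this excess is
$$2(N-1)\epsilon+2Q-1\qquad(0\le\epsilon\le4).$$
For $\epsilon>4$ it is at least $2(N-1)\epsilon-1>0$. For the second star it is $B(1/N+2\epsilon)^+-\lambda$, which has the sign of $\epsilon$ when $\lambda>0$.

Suppose instead that no facility is paid by time $3\Lambda$. Then all clients stop together when the first facility is paid. Each center has by then received more than any of its leaves. Indeed, the leaf's own client favors the leaf by at most $N+1$, every other client of the star favors the center by at least $\Lambda$, and no further client favors the leaf. So no leaf is paid.

Set $k=N+2$. If $\varphi$ is satisfiable, take the value of $\epsilon$ found above. The algorithm opens one of the facilities $0,\dots,h$, the $N$ leaves of the first star, and the second center. This makes $k$ facilities.

Suppose that $\varphi$ is unsatisfiable. At $\lambda=0$ every facility opens. For the other multipliers with $\epsilon<0$, all $B$ leaves of the second star open. For $\epsilon\ge0$, no leaf of the first star is paid. The leaves of the second star are then paid only if $\epsilon=0$, in which case a maximal set contains all of them or none. So at most $h+3$ or at least $B$ facilities open. Since $n=\Theta(N^2)$, and we may take $h+3\le N^\eta$, this is case (b). ■

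## 5 Conclusion

We have shown that two classical primal-dual algorithms can evaluate a formula on all of its assignments as their multiplier varies. Binary search finds a point where the size of the output crosses $k$, but finding a point where it equals $k$ is NP-hard. Unless P = NP, a search over the multiplier alone therefore cannot replace the step that combines two solutions, even on instances that have a lucky multiplier. These are statements about the two subroutines, and they do not bound the approximability of the $k$-MST or $k$-median problem.

Both constructions rest on the same feature: a dual variable that stops earlier makes another one stop later. In the prize-collecting algorithm this comes from the inactive root component, and in the facility location algorithm from clients that pay several facilities. It would be interesting to know which other primal-dual algorithms admit such reductions. We also leave open how well one can choose the multiplier when the goal is the largest dual lower bound rather than a tree of the right size.
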